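# A PRIMAL-DUAL PROXIMAL NONLINEAR RESCALING METHOD WITH $\tilde O(\varepsilon^{-2/3})$ NEWTON STEPS FOR SMOOTH CONVEX AND SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step of the proximal point nonlinear rescaling (PPNR) method amounts to a nonlinear primal-dual system of equations. Griva and Polyak proposed solving it by Newton's method and left open how much work this takes.

We construct a method of this kind, based on the exponential transformation, that reaches accuracy $\varepsilon$ after solving $\tilde O(\varepsilon^{-2/3})$ linear systems in total. It applies to monotone operators with Lipschitz Jacobian on a product of a fixed number of Euclidean balls, simplices and spectraplexes. This includes smooth convex programs with scalar or semidefinite constraints and known bounds on a primal-dual solution. For given smoothness constants the dependence on the dimension is logarithmic, and no nondegeneracy is assumed.

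We prove that no deterministic method has a smaller exponent, even on bilinear problems and even if it chooses an arbitrary positive semidefinite scaling matrix for each Newton system.

As a consequence, zero-sum matrix games and their semidefinite analogues, with payoffs bounded by one, can be solved in real arithmetic with parallel depth $\tilde O(\varepsilon^{-2/3})$ and polynomial work.

*Key words and phrases.* Nonlinear rescaling, primal-dual Newton method, semidefinite optimization, complexity, parallel algorithms.

## 1. Introduction

In this paper we determine, up to logarithmic factors, how many Newton systems a deterministic method must solve for smooth monotone problems on balls, simplices and spectraplexes of large dimension. The question comes from the PPNR method of Griva and Polyak [9]. They identify the cost of one proximal step as the decisive issue, and they suggest applying Newton's method to the primal-dual system, as was done for nonlinear rescaling (NR) in [8].

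Our main result, Theorem 4.7, concerns a monotone operator whose values, Jacobian and Jacobian Lipschitz constant are bounded by $L$. A primal-dual PPNR method reaches accuracy $\varepsilon$ after $\tilde O((L/\varepsilon)^{2/3})$ Newton steps. Here $\tilde O$ hides powers of the logarithms of the dimension and of $L/\varepsilon$. Each step is one linear system, and no constrained subproblem is solved. Theorem 5.1 gives a matching lower bound for deterministic methods that access the data through operator values and Newton systems.

Interior point methods need a number of linear systems that grows with the square root of the barrier parameter or of the rank (see [15, 21]). The proximal barrier method [16] also depends on the barrier parameter. First-order methods avoid this dependence but take $\tilde O(1/\varepsilon)$ steps [19, 20]. For deterministic methods that order is unavoidable on a product of two balls [18], and hence on spectraplexes.

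The Newton proximal extragradient method [17] takes $\tilde O(\varepsilon^{-2/3})$ iterations, but each one solves an affine variational inequality over the feasible set. The second-order multiplier method [1] and the oracle bounds in [4] likewise rely on constrained subproblems. For a linear program such a subproblem is as hard as the original problem. Laude [14] combines Bregman proximal multiplier methods with path following. The closest count of linear systems is that of Carmon et al. [3], who minimize a maximum of affine functions in Euclidean geometry with $\tilde O(\varepsilon^{-2/3})$ of them.

For games on two simplices, Karmarkar, O'Carroll and Sidford [10, 11] obtained $\tilde O(\varepsilon^{-2/3})$ matrix-vector products, matching the lower bounds in [13, 24]. They left running time and parallel depth open in [11], and addressed the ball-simplex case in [12]. We obtain depth $\tilde O(\varepsilon^{-2/3})$ for games with bounded payoffs on simplices and spectraplexes. As far as we know, the best earlier depth with polynomial work and logarithmic dependence on the dimension was $\tilde O(1/\varepsilon)$.

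Our count of multiplier updates follows [17] and [10]. The main difficulty lies within one update. The analyses in [3, 10, 11] use the fact that a bounded change of the exponents changes the local metric by a bounded factor. For matrix multipliers this is false (Remark 1).

We use only a third-derivative inequality along single lines, of the type introduced by Bach [2]. For matrices it follows from Stahl's theorem [22]. It yields quadratic convergence of Newton's method in a mixed norm, similar to the one used in [15]. A comparison of two points on the proximal path then shows that a logarithmic number of Newton phases suffices for each update.

Section 2 contains the problem and the assumptions, and Section 3 the method. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 treats convex programs, parallel algorithms and matrix approximation. We end with some open questions.

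## 2. Statement of the problem and basic assumptions

Let $E$ be a finite-dimensional Euclidean space and $Z\subset E$ a compact convex set. Let $T$ be a continuously differentiable map from a neighborhood of $Z$ to $E$. We consider the problem

$$(\mathcal V)\qquad \text{find } z^*\in Z \text{ such that } \langle T(z^*),z-z^*\rangle\ge 0\quad \forall z\in Z .$$

It has a solution by Brouwer's theorem. We measure vectors by

$$|u|=\max_{z,z'\in Z}\langle u,z-z'\rangle,\qquad \|d\|=\sup\{\langle u,d\rangle : |u|\le 1\}.$$

The first function is a seminorm. The second is finite exactly on $E_0=\operatorname{span}(Z-Z)$, where it is the norm with unit ball $Z-Z$. The Euclidean norm is written $\|\cdot\|_2$.

The basic sets are the Euclidean unit ball $\mathbb B_n$, the simplex $\Delta_m$, and the spectraplex $\mathcal S_m$ of symmetric (or Hermitian) positive semidefinite $m\times m$ matrices of trace one. For these sets $|u|$ equals $2\|u\|_2$, $\max_i u_i-\min_i u_i$ and $\lambda_{\max}(u)-\lambda_{\min}(u)$ respectively.

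We make two assumptions.

**A.** $\langle T(z)-T(z'),z-z'\rangle\ge0$ for all $z,z'\in Z$.

**B.** There is a known $L>0$ such that, for all $z,z'\in Z$ and $d\in E_0$,
$$|T(z)|\le L,\qquad |T'(z)d|\le L\|d\|,\qquad |(T'(z)-T'(z'))d|\le L\|z-z'\|\,\|d\| .$$

They imply

$$\langle T'(z)d,d\rangle\ge0,\qquad |T(z')-T(z)-T'(z)(z'-z)|\le \tfrac L2\|z'-z\|^2. \tag{1}$$

A convex combination $\bar z=\sum_s w_sz^s$ of points of $Z$ is called an *$\varepsilon$-solution* if

$$\max_{z\in Z}\sum_s w_s\langle T(z^s),z^s-z\rangle\le\varepsilon. \tag{2}$$

By **A**, this gives $\langle T(z),\bar z-z\rangle\le\varepsilon$ on $Z$. Suppose that $Z=X\times Y$ and $T=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ for a convex-concave function $\mathcal L$. Then the gradient inequality and Jensen's inequality turn (2) into

$$\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\le\varepsilon\qquad\forall (x,y)\in Z. \tag{3}$$

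One example is the Lagrangian $\mathcal L=f(x)-\langle y,c(x)\rangle$ of a convex program. Another is the game

$$(\mathcal G)\qquad \max_{x\in X}\min_{y\in Y}\langle y,Ax\rangle,\qquad T(x,y)=J_A(x,y):=(-A^*y,\,Ax).$$

For any biaffine payoff bounded in absolute value by one on $X\times Y$ we have $|T(z)|\le4$, so **B** holds with $L=8$.

## 3. Primal-dual proximal point nonlinear rescaling method

Let $\sigma(\theta)=\max_{z\in Z}\langle\theta,z\rangle$. A convex function $\Phi\in C^3(E)$ is a *potential for $Z$ with parameter* $\Omega\ge1$ if, for all $\theta,u\in E$,

$1^0$ $\ \Phi(0)=0$ and $\sigma(\theta)-\Omega\le\Phi(\theta)\le\sigma(\theta)$;

$2^0$ $\ \Phi''(\theta)[u,u]\le|u|^2$;

$3^0$ $\ \big|\Phi'''(\theta)[u,u,u]\big|\le|u|\,\Phi''(\theta)[u,u]$.

We write

$$z(\theta)=\nabla\Phi(\theta),\qquad H(\theta)=\nabla^2\Phi(\theta),\qquad \|u\|_\theta^2=\langle H(\theta)u,u\rangle,$$
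$$D(\theta',\theta)=\Phi(\theta')-\Phi(\theta)-\langle z(\theta),\theta'-\theta\rangle .$$

Convexity and $1^0$ give $\langle z(\theta),u\rangle\le\lim_{t\to\infty}\Phi(\theta+tu)/t=\sigma(u)$ for all $u$. Hence $z(\theta)\in Z$.

**Lemma 3.1.** *The functions*
$$\sqrt{4+\|\theta\|_2^2}-2,\qquad \ln\Big(\frac1m\sum_i e^{\theta_i}\Big),\qquad \ln\Big(\frac1m\operatorname{tr}e^{\theta}\Big)$$
*are potentials for $\mathbb B_n$, $\Delta_m$ and $\mathcal S_m$. The parameter is $2$ for the ball and $\max\{1,\ln m\}$ for the other two sets. A linear image of a set with a potential has a potential with the same parameter. A product has a potential whose parameter is the sum of those of its factors.*

*Proof.* For an image $PZ$ take $\Phi(P^*\theta)$. For a product take the sum of the potentials and note that $|u|$ is the sum of the seminorms of the blocks. Property $1^0$ is clear for the three listed functions.

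For the ball let $\varphi(t)=(4+\|\theta+tu\|_2^2)^{1/2}$. Differentiating $\varphi^2$ gives
$$\varphi'^2+\varphi\varphi''=\|u\|_2^2,\qquad 3\varphi'\varphi''+\varphi\varphi'''=0 .$$
Since $\varphi\ge2$ and $|\varphi'|\le\|u\|_2$, properties $2^0$ and $3^0$ follow.

For the spectraplex we use Stahl's theorem [22, Theorems 1 and 2]. After a shift of $u$ by a multiple of the identity, it states that for Hermitian $\theta$ and $u$ there is a positive measure $\nu$ on $[\lambda_{\min}(u),\lambda_{\max}(u)]$ with
$$\operatorname{tr}e^{\theta+tu}=\int e^{t\lambda}\,d\nu(\lambda),\qquad t\in\mathbb R .$$
Thus $\Phi''(\theta)[u,u]$ and $\Phi'''(\theta)[u,u,u]$ are the second and third central moments of a probability distribution on an interval of length $|u|$. This proves convexity, $2^0$ and $3^0$. The simplex is the diagonal case. □

**Remark 1.** Hessians of the matrix potential at nearby points need not be comparable. Let $\theta=\operatorname{diag}(0,-a)$ and $u=\operatorname{diag}(0,1)$, and obtain $\theta'$ by rotating the eigenvectors of $\theta$ through the angle $1/a$. Then $|\theta'-\theta|\le2$ and $\|u\|_\theta^2\le e^{-a}$, whereas $\|u\|_{\theta'}^2\sim2a^{-3}$ as $a\to\infty$.

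Given a center $\theta^s$ and a scaling parameter $k\ge0$, the primal-dual system is

$$r_k(\theta):=\theta-\theta^s+k\,T(z(\theta))=0. \tag{4}$$

It describes a Bregman proximal step in the sense of [7]. For a Lagrangian on $\mathbb B_n\times\Delta_m$ it reads

$$\nabla_x\mathcal L(x,y)+\frac1k\big(\nabla h(x)-\nabla h(x^s)\big)=0,\qquad y_i\propto y_i^s\,\psi'(kc_i(x)),$$

where $\psi(t)=1-e^{-t}$ and $h(x)=-2\sqrt{1-\|x\|_2^2}$. This is the PPNR system of [9] for the exponential transformation, with three changes. The multipliers are normalized, the primal proximal term keeps $x$ in a ball, and all constraints share one scaling parameter.

**Remark 2.** Because of the last change we never rescale $T$ itself. Such a rescaling can destroy monotonicity, contrary to [9, Lemma 4.2]: the map $(y,-x)$ is monotone, but $(y,-2x)$ is not. No result of [9] is used below.

Let $0<\varepsilon\le L$ and set

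$$K=(L/\varepsilon)^{1/3},\qquad \delta=10^{-6}K^{-2},\qquad \xi=\delta/8,\qquad \ell=\lceil\log_2\log_2(1/\xi)\rceil .$$

Until the end of Section 4 we replace $T$ by $T/L$, so that **B** holds with constant one.

The method starts from $\theta^0=0$. Stage $s$ starts from $k=0$, $\theta=\theta^s$ and repeats the following cycle.

**Prediction.** For $t=K-k,\ (K-k)/2,\ (K-k)/4,\dots$ form a trial point $\hat\theta$ with

$$\big|\hat\theta-\theta^s+(k+t)\,T(z(\theta))\big|\le\xi, \tag{5}$$

until one is accepted. Accept if $D(\hat\theta,\theta)\le9\delta$, and reject if $D(\hat\theta,\theta)>25\delta$. Then set $k:=k+t$ and $\theta:=\hat\theta$.

**Correction.** Perform $\ell$ Newton steps $\theta:=\theta+u$ for (4), where

$$\big|\big(I+kT'(z(\theta))H(\theta)\big)u+r_k(\theta)\big|\le\xi^2/K. \tag{6}$$

**Test.** If $k=K$, end the stage and call it *full*. Otherwise, end the stage and call it *short* if $D(\theta^s,\theta)>\delta$, and begin a new cycle if $D(\theta^s,\theta)<\delta/2$.

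Between the stated thresholds either decision is allowed, so every quantity may be computed approximately.

At the end of the stage the multipliers and the center are updated:
$$k_s=k,\qquad \theta^{s+1}=\theta,\qquad z^{s+1}=z(\theta).$$
The method stops after $\lceil2\Omega K^2\rceil$ full stages and returns $\bar z=\sum_sk_sz^{s+1}/\sum_sk_s$.

The matrix in (6) is nonsingular. Indeed, by $2^0$ and the Cauchy–Schwarz inequality,

$$\|H(\theta)u\|\le\|u\|_\theta, \tag{7}$$

so $Hu\in E_0$. If $u+kT'Hu=0$, then (1) gives $\langle u,Hu\rangle\le0$. Hence $Hu=0$ and $u=0$.

## 4. Newton complexity of the primal-dual PPNR method

We will use the identity

$$D(a,c)=D(a,b)+D(b,c)+\langle z(b)-z(c),a-b\rangle \tag{8}$$

and the following elementary estimates.

**Lemma 4.1.** *For all $\theta,\theta',v\in E$:*

*a) $D(\theta+v,\theta)\le\frac12|v|^2$. If $|v|\le1$, then $\frac13\|v\|_\theta^2\le D(\theta+v,\theta)\le\|v\|_\theta^2$.*

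*b) $\langle z(\theta')-z(\theta),v\rangle\le D(\theta',\theta)+D(\theta'-v,\theta')$.*

*c) $\|z(\theta')-z(\theta)\|^2\le2D(\theta',\theta)$.*

*Proof.* Property $3^0$ gives

$$e^{-t|v|}\|v\|_\theta^2\le\|v\|_{\theta+tv}^2\le e^{t|v|}\|v\|_\theta^2,\qquad t\ge0. \tag{9}$$

Part a) follows from $2^0$, (9) and the formula $D(\theta+v,\theta)=\int_0^1(1-t)\|v\|_{\theta+tv}^2dt$. Part b) is the inequality $D(\theta'-v,\theta)\ge0$, expanded by (8). For c), bound the last term in b) by $\frac12|v|^2$ and optimize over $v$. □

The analysis of Newton's method uses the mixed seminorm

$$[u]_\theta=\max\{|u|,\ K\|u\|_\theta\}.$$

Since $K\ge1$, property $2^0$ gives $[u]_\theta\le K|u|$. Unlike $\|\cdot\|_\theta$, this seminorm changes little under steps that are small in its own sense.

**Lemma 4.2.** *If $[u]_\theta\le1/10$, then $e=z(\theta+u)-z(\theta)-H(\theta)u$ satisfies*
$$|\langle e,v\rangle|\le2K^{-2}\,[u]_\theta^2\,[v]_{\theta+u}\qquad\forall v\in E .$$

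*Proof.* Fix a point $\vartheta$. By $3^0$, the cubic form $C(a)=\Phi'''(\vartheta)[a,a,a]$ satisfies $|C(a)|\le K^{-2}[a]_\vartheta^3$. We also have
$$6\,\Phi'''(\vartheta)[a,a,b]=C(a+b)-C(a-b)-2C(b).$$
If $[a]_\vartheta,[b]_\vartheta\le1$, the right side is at most $18K^{-2}$ in absolute value. By homogeneity,

$$\big|\Phi'''(\vartheta)[a,a,b]\big|\le3K^{-2}[a]_\vartheta^2\,[b]_\vartheta . \tag{10}$$

Write $[\cdot]_t=[\cdot]_{\theta+tu}$ for $0\le t\le1$. By (9), $[u]_t^2\le e^{0.1}[u]_0^2$, and in particular $[u]_t\le0.106$.

By (10), the derivative of $K^2\|v\|^2_{\theta+tu}$ is at most $3[u]_t[v]_t^2\le0.32\,[v]_t^2$ in absolute value. The same bound holds almost everywhere for the derivative of the Lipschitz function $[v]_t^2$. Gronwall's inequality gives $[v]_t\le e^{0.16}[v]_1$. Applying (10) again,

$$|\langle e,v\rangle|=\Big|\int_0^1(1-t)\,\Phi'''(\theta+tu)[u,u,v]\,dt\Big|\le\tfrac32e^{0.26}K^{-2}[u]_0^2\,[v]_1 .$$

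Finally, $\frac32e^{0.26}<2$. □

Fix $k\in[0,K]$. We call $\theta$ *$\beta$-close* if there are $e\in E_0$ and $g\in E$ such that

$$r_k(\theta)=kT'(z(\theta))e+g,\qquad |g|\le\frac{\beta}{2K},\qquad |\langle e,v\rangle|\le\frac{\beta}{K^2}[v]_\theta\quad\forall v. \tag{11}$$

In that case $\|e\|\le\beta/K$, and therefore $|r_k(\theta)|\le2\beta$.

**Lemma 4.3.** *Let $\theta$ be $\beta$-close with $\xi\le\beta\le1/100$, and let $u$ satisfy (6). Then $\theta^+=\theta+u$ is $50\beta^2$-close.*

*Proof.* Put $z=z(\theta)$, $H=H(\theta)$ and $J=T'(z)$. The vector $\rho=(I+kJH)u+r_k(\theta)$ satisfies $|\rho|\le\beta^2/K$. Hence $g_1=g-\rho$ satisfies $|g_1|\le\beta/K$ and $[g_1]_\theta\le\beta$, and

$$u+g_1=-kJ(Hu+e). \tag{12}$$

Let $a=K\|u\|_\theta$. From (12), (7) and **B** we get $|u|\le a+2\beta$, so $[u]_\theta\le a+2\beta$. From (12) and (1) we get $\langle u+g_1,Hu+e\rangle\le0$. Therefore

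$$a^2\le K^2\big(|\langle g_1,Hu\rangle|+|\langle u,e\rangle|+|\langle g_1,e\rangle|\big)\le\beta a+\beta(a+2\beta)+\beta^2 .$$

It follows that $a\le3\beta$ and $[u]_\theta\le5\beta$.

Let $z^+=z(\theta^+)$, $J^+=T'(z^+)$ and $e^+=z^+-z-Hu$. Lemma 4.2 gives
$$|\langle e^+,v\rangle|\le50\beta^2K^{-2}[v]_{\theta^+}\qquad\forall v .$$
In particular $\|e^+\|\le\beta/(2K)$ and $\|z^+-z\|\le3.5\beta/K$.

By direct substitution, $r_k(\theta^+)=kJ^+e^++g^+$, where
$$g^+=\rho+k\big(T(z^+)-T(z)-J(z^+-z)\big)+k(J-J^+)e^+ .$$
By (1) and **B**, $|g^+|\le(1+6.125+1.75)\beta^2/K\le50\beta^2/(2K)$. □

The next lemma shows that Newton's method always starts in its region of quadratic convergence.

**Lemma 4.4.** *An accepted trial point is $\frac1{100}$-close for the new value of $k$. After the correction, $|r_k(\theta)|\le2\xi$.*

*Proof.* Let $\gamma=1/200$, $\hat k=k+t$ and $e=z(\hat\theta)-z(\theta)$. Acceptance implies $D(\hat\theta,\theta)\le25\delta=\gamma^2/K^2$.

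If $[v]_{\hat\theta}\le\gamma$, Lemma 4.1 a) and b) give $\langle e,v\rangle\le2\gamma^2/K^2$. By homogeneity, $e$ satisfies the last condition in (11) at $\hat\theta$, with $\beta=2\gamma=1/100$.

By (5), $r_{\hat k}(\hat\theta)$ is within $\xi$ of $\hat k\big(T(z(\hat\theta))-T(z(\theta))\big)$ in the seminorm $|\cdot|$. By (1), it therefore equals $\hat kT'(z(\hat\theta))e+g$ with
$$|g|\le\xi+\tfrac K2\|e\|^2\le\xi+\frac{\beta^2}{2K}\le\frac{\beta}{2K}.$$

By Lemma 4.3 and induction, the iterate after $j$ Newton steps is $\max\{\xi,2^{-2^j}/50\}$-close. For $j=\ell$ this number is $\xi$. □

It remains to show that the predictions are long. A step can be large in the seminorm $|\cdot|$, so this does not follow from (9). We use a later point of the same stage instead.

**Lemma 4.5.** *Let $0<k<\bar k\le K$. Suppose that*
$$|r_k(\theta)|\le2\xi,\qquad|r_{\bar k}(\bar\theta)|\le2\xi,\qquad D(\theta^s,\theta)\le\delta,\qquad D(\theta^s,\bar\theta)\le\delta .$$
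*Then every trial point (5) with $0<t\le\frac12k(1-k/\bar k)$ satisfies $D(\hat\theta,\theta)\le9\delta$.*

*Proof.* Write $z=z(\theta)$, $z'=z(\bar\theta)$, $r=r_k(\theta)$, $\bar r=r_{\bar k}(\bar\theta)$ and $\lambda=k/\bar k$. Define

$$v=(1-\lambda)\theta^s+\lambda\bar\theta-\theta=-k\big(T(z')-T(z)\big)+\lambda\bar r-r .$$

By Lemma 4.1 c), both $z$ and $z'$ are within $\sqrt{2\delta}$ of $z(\theta^s)$. Hence $|v|\le2K\sqrt{2\delta}+4\xi\le\frac12$. Monotonicity and $\|z'-z\|\le1$ give $\langle z'-z,v\rangle\le4\xi$.

Apply (8) to $(\theta^s,\bar\theta,\theta)$, multiply by $\lambda$, and add (8) for $(\theta^s,\theta,\bar\theta)$. The result is

$$\lambda D(\bar\theta,\theta)+D(\theta,\bar\theta)=(1-\lambda)\big(D(\theta^s,\bar\theta)-D(\theta^s,\theta)\big)+\langle z'-z,v\rangle .$$

Consequently,

$$\lambda D(\bar\theta,\theta)\le2\delta. \tag{13}$$

Since $D(\cdot,\theta)$ is convex,
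$$D(\theta+v,\theta)\le(1-\lambda)D(\theta^s,\theta)+\lambda D(\bar\theta,\theta)\le3\delta .$$
Lemma 4.1 a) now gives $\|v\|_\theta\le3\sqrt\delta$.

Write $\tau=t/k=\alpha(1-\lambda)$ with $0<\alpha\le\frac12$, and let $\eta$ be the vector inside the seminorm in (5). Then
$$\hat\theta=\theta+\tau(\theta-\theta^s)-(1+\tau)r+\eta .$$
Substituting $(1-\lambda)(\theta-\theta^s)=\lambda(\bar\theta-\theta)-v$, we obtain the convex combination

$$\hat\theta=\alpha\lambda\,\bar\theta+\big(\tfrac12-\alpha\lambda\big)\theta+\tfrac12(\theta-v'),\qquad v'=2\alpha v+2(1+\tau)r-2\eta .$$

Here $|v'-2\alpha v|\le8\xi=\delta$. Hence $|v'|\le1$ and $\|v'\|_\theta\le4\sqrt\delta$. By convexity, (13) and Lemma 4.1 a),
$$D(\hat\theta,\theta)\le\alpha\cdot2\delta+\tfrac12\cdot16\delta\le9\delta. \qquad\square$$

**Lemma 4.6.** *A stage has at most $3+9\ln(10^3K^2)$ cycles, and each prediction uses $O(\ln(10K))$ trial points.*

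*Proof.* Every cycle starts with $|r_k(\theta)|\le2\xi$ and $D(\theta^s,\theta)\le\delta$. This is trivial for the first cycle. For the others it follows from Lemma 4.4 and the test.

If $t\le2\sqrt\delta$, then $|\hat\theta-\theta|\le t+3\xi\le3\sqrt\delta$, and the trial point is accepted by Lemma 4.1 a). This bounds the number of trials.

Let $0=\kappa_0<\kappa_1<\cdots$ be the successive values of $k$. If $\kappa_{j+1}<K$, then the step $2(\kappa_{j+1}-\kappa_j)$ was rejected, so $\kappa_{j+1}-\kappa_j>\sqrt\delta$. Thus the number $M$ of cycles is finite.

Assume $M\ge4$ and put $\bar k=\kappa_{M-1}$ and $\lambda_j=\kappa_j/\bar k$. The stage did not end after cycle $M-1$. Hence Lemma 4.5 applies to the iterates at $\kappa_j$ and $\bar k$ for $1\le j\le M-2$. Since the doubled step was rejected,
$$\lambda_{j+1}\ge\lambda_j+\tfrac14\lambda_j(1-\lambda_j).$$

For $1\le j\le M-2$, the numbers $o_j=\lambda_j/(1-\lambda_j)=\kappa_j/(\bar k-\kappa_j)$ lie in $[\sqrt\delta/K,\ K/\sqrt\delta]$. For $1\le j\le M-3$,
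$$\frac{o_{j+1}}{o_j}\ge\frac{5-\lambda_j}{4-\lambda_j}\ge\frac54 .$$
Therefore $(5/4)^{M-3}\le K^2/\delta=(10^3K^2)^2$, which gives the claim. □

We can now prove the main result.

**Theorem 4.7.** *Let* **A** *and* **B** *hold, let $Z$ have a potential with parameter $\Omega$, and let $0<\varepsilon\le L$. Put $\chi=\ln(10L/\varepsilon)$. The primal-dual PPNR method returns an $\varepsilon$-solution of $(\mathcal V)$ after $O(\Omega(L/\varepsilon)^{2/3})$ stages and*

$$O\big(\Omega\,(L/\varepsilon)^{2/3}\,\chi\ln\chi\big)$$

*Newton steps. The number of evaluations of $T$ and $T'$ is of the same order. The implied constants are absolute.*

*Proof.* By Lemma 4.4, $k_sT(z^{s+1})$ is within $2\xi$ of $\theta^s-\theta^{s+1}$. Hence, for every $z\in Z$,

$$\begin{aligned}k_s\langle T(z^{s+1}),z^{s+1}-z\rangle&\le\langle\theta^s-\theta^{s+1},z^{s+1}-z\rangle+2\xi\\&=\Phi(\theta^s)-\Phi(\theta^{s+1})+\langle\theta^{s+1}-\theta^s,z\rangle-D(\theta^s,\theta^{s+1})+\delta/4 .\end{aligned}$$

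Suppose that the first $S$ stages consist of $P$ full stages and $Q$ short ones. Then $P\le\lceil2\Omega K^2\rceil\le3\Omega K^2$, so $P\delta/4\le\Omega$. Each short stage has $D(\theta^s,\theta^{s+1})\ge\delta/2$. By $1^0$, $\langle\theta^S,z\rangle-\Phi(\theta^S)\le\Omega$. Summation gives

$$\sum_{s<S}k_s\langle T(z^{s+1}),z^{s+1}-z\rangle\le\Omega-\frac{Q\delta}2+\frac{(P+Q)\delta}4\le2\Omega-\frac{Q\delta}4. \tag{14}$$

For $z=z^*$ the left side is nonnegative by **A**. Therefore $Q\le8\Omega/\delta$, and the method stops after $O(\Omega K^2)$ stages.

At termination $\sum_sk_s\ge2\Omega K^3$. Dividing (14) by this sum gives (2) with right side $K^{-3}=\varepsilon/L$ for the operator $T/L$. This is (2) for the original operator.

Each cycle uses $\ell=O(\ln\chi)$ Newton steps, and each stage has $O(\chi)$ cycles by Lemma 4.6. □

## 5. Lower bound on the number of Newton systems

Consider $(\mathcal G)$ with known sets $X$ and $Y=\Delta_m$, and an unknown matrix $A$. A method may make two kinds of queries.

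- An *evaluation* submits any $d\in\mathbb R^n\times\mathbb R^m$ and receives $J_Ad$.
- A *Newton query* submits any symmetric $H\succeq0$ of order $n+m$ and any vector $r$. It receives the exact solution $u$ of $(I+J_AH)u=r$.

Computation between queries is unrestricted. For $H\succ0$, the vector $d=Hu$ solves $(H^{-1}+J_A)d=r$. The model therefore contains the primal-dual systems with arbitrary positive scalings that arise in NR and interior point methods. It also contains the method of Section 3.

We use a resisting oracle that builds a chain of orthogonal directions, as in [13]. To resist Newton queries, each link of the chain is paired with a second constraint that cancels its effect on the next direction.

**Theorem 5.1.** *Let $N\ge1$, $n=4N+2$ and $m=2N+576(N+3)(N+1)^5$. Let $X$ be $\mathbb B_n$ or $\{x:\|x\|_1\le\sqrt n\}$. For every deterministic method that makes at most $N$ queries and returns $\bar x\in X$, there is a matrix $A$ with $|\langle y,Ax\rangle|\le1$ on $X\times\Delta_m$ such that*

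$$\max_{x\in X}\min_i(Ax)_i-\min_i(A\bar x)_i\ge\tfrac18(N+1)^{-3/2}.$$

*Proof.* We may assume that exactly $N$ queries are made. Put $M=N+1$ and $\eta=M^{-5/2}/24$. Queries for $A/4$ can be simulated by queries for $A$. It is therefore enough to find a matrix with payoffs bounded by $4$ and error at least $\frac12M^{-3/2}$. We identify $q\in\mathbb R^n$ with $(q,0)$ and $p\in\mathbb R^m$ with $(0,p)$.

We need two facts.

(i) A subspace of $\mathbb R^n$ of codimension at most $n/2$ contains a Euclidean unit vector $q$ with $\|q\|_\infty\le\sqrt{2/n}$. To find one, normalize a vertex of its intersection with $[-1,1]^n$. Such a vertex has at least $n/2$ coordinates equal to $\pm1$.

(ii) Given at most $N+3$ vectors in $\mathbb R^m$ and at most $2N$ excluded indices, there are an allowed index $i$ and a vector $p$ orthogonal to the given vectors with $\|p-e_i\|_\infty\le\eta$. Indeed, let $\Pi$ project onto their span. Since $\sum_i\|\Pi e_i\|_2^2\le N+3$, some allowed $i$ has $\|\Pi e_i\|_2^2\le(N+3)/(m-2N)=\eta^2$. Take $p=e_i-\Pi e_i$.

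*Construction.* We choose orthonormal vectors $q_1,\dots,q_M$ by (i). We choose vectors $p_t,p_t'$ by (ii), with all their indices $i_t,i_t'$ distinct, and numbers $c_t\in[0,1]$. With $g_t=c_tp_t'-p_t$ and $h_t=p_t+p_t'$, set

$$A_0=M^{-1}\mathbf 1q_1^T,\qquad A_t'=A_{t-1}+g_tq_t^T,\qquad A_t=A_t'+h_tq_{t+1}^T .$$

Query $t$ is answered using $A_t'$. Its *witness* $d^t$ is the submitted vector for an evaluation, and $Hu$ for a Newton query. We always take $p_t,p_t'$ orthogonal to $d^1,\dots,d^{t-1}$. We also arrange that

$$\langle h_t,d^t\rangle=0. \tag{15}$$

For an evaluation, take $p_t,p_t'$ orthogonal to $d^t$ as well, and put $c_t=0$.

For a Newton query $(H,r)$, put $J=J_{A_{t-1}}$ and $W=H(I+JH)^{-1}$. Since $J$ is skew, writing $v=(I+JH)a$ shows that $\langle v,Wv\rangle=\langle a,Ha\rangle\ge0$ for all $v$.

Choose both new vectors orthogonal to $Wr$ and $Wq_t$. If $p$ is the first of them, choose the second orthogonal also to $Wp$ and $W^Tp$. This makes at most $N+3$ conditions. Name the two vectors so that $\langle p_t,Wp_t\rangle\le\langle p_t',Wp_t'\rangle$, and choose $c_t\in[0,1]$ with
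$$c_t\langle p_t',Wp_t'\rangle=\langle p_t,Wp_t\rangle .$$
Then $h_t$ is orthogonal to $Wr$, $Wq_t$ and $Wg_t$. The equation $(I+J_{A_t'}H)u=r$ gives
$$d^t=Wr+\langle g_t,d^t\rangle Wq_t-\langle q_t,d^t\rangle Wg_t ,$$
which proves (15).

After answering, choose $q_{t+1}$ orthogonal to $q_1,\dots,q_t$ and to $d^1,\dots,d^t$. For $t=N$ the output is already determined, and we also require $q_M\perp\bar x$. This makes at most $2N+1=n/2$ conditions.

*Consistency.* Let $A=A_N$. The difference $A-A_t'$ is a sum of rank-one matrices whose left and right factors are all orthogonal to $d^t$. Hence $J_Ad^t=J_{A_t'}d^t$. Newton systems have unique solutions, so every answer is correct for $A$.

*The error.* Writing $a_j=\langle q_j,x\rangle$, we have

$$Ax=\frac{a_1}M\mathbf 1+\sum_{t=1}^N\big((a_{t+1}-a_t)\,p_t+(a_{t+1}+c_ta_t)\,p_t'\big).$$

Define $\hat A$ by the same formula, with $e_{i_t},e_{i_t'}$ in place of $p_t,p_t'$. For $x\in X$ we have $|a_j|\le\sqrt2$. Therefore

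$$\|(A-\hat A)x\|_\infty\le6M\eta=\tfrac14M^{-3/2},\qquad\|Ax\|_\infty\le4. \tag{16}$$

The unit vector $x^*=M^{-1/2}\sum_jq_j$ belongs to $X$, and every entry of $\hat Ax^*$ is at least $M^{-3/2}$.

On the other hand, suppose that all entries of $\hat A\bar x$ are positive. A row whose index is none of the $i_t,i_t'$ gives $a_1>0$. The rows $i_t$ give $a_{t+1}>a_t-a_1/M$. Hence $a_M>(1-N/M)a_1>0$, which contradicts $q_M\perp\bar x$.

Thus $\min_i(\hat A\bar x)_i\le0$. By (16), the error for $A$ is at least $\frac12M^{-3/2}$. □

**Remark 3.** The same order holds for games on two simplices. The $\ell_1$-ball above is the image of $\Delta_{2n}$ under $\sqrt n\,[I,-I]$. Let $P$ be this map, extended by the identity on $y$. The lifted game has entries in $[-1,1]$ and operator $P^TJ_AP$, and

$$(I+P^TJ_APH)^{-1}=I-P^T(I+J_APHP^T)^{-1}J_APH .$$

So each query for the lifted game is simulated by two queries for $A$. In these dimensions $\Omega=O(\ln(2N))$. Consequently, Theorem 4.7 is optimal among deterministic methods up to logarithmic factors.

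## 6. Applications

We begin with the problem

$$(\mathcal P)\qquad f^*=\min\{f(x): C(x)\succeq0,\ \|x\|_2\le R\}.$$

Here $f$ is convex, and $C$ takes values in the symmetric $m\times m$ matrices and is concave in the semidefinite order. Both are $C^3$ near the ball. A diagonal $C$ gives the convex program of [9], restricted to a ball.

Under Slater's condition there is a multiplier $Y^*\succeq0$ with $f(x)-\langle Y^*,C(x)\rangle\ge f^*$ on the ball. In the next statement derivatives are measured as multilinear maps, with the Euclidean norm on $x$ and the spectral norm on matrices.

**Corollary 6.1.** *Suppose that $(\mathcal P)$ is feasible and has such a multiplier. Suppose that numbers $\Lambda\ge\operatorname{tr}Y^*+1$ and $G\ge\varepsilon$ are known such that, on the ball,*
$$\Lambda\|C(x)\|\le G,\qquad R^j\big(\|f^{(j)}(x)\|+\Lambda\|C^{(j)}(x)\|\big)\le G,\quad j=1,2,3 .$$
*Then $\tilde O((G/\varepsilon)^{2/3})$ Newton steps produce a point $\bar x$ in the ball with $f(\bar x)\le f^*+\varepsilon$ and $C(\bar x)\succeq-\varepsilon I$. The bound is independent of $n$ and logarithmic in $m$.*

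*Proof.* Use the Lagrangian $f(x)-\langle Y,C(x)\rangle$ on
$$Z=R\,\mathbb B_n\times\{Y\succeq0:\operatorname{tr}Y\le\Lambda\}.$$
The second factor is a linear image of $\mathcal S_{m+1}$. For diagonal $C$ one may use diagonal $Y$ and $\Delta_{m+1}$ instead. Thus $\Omega=O(\ln(m+1))$.

An element of $Z-Z$ has first block of length at most $2R$ and second block of trace norm at most $2\Lambda$. Hence **B** holds with $L=O(G)$.

Let $\nu=\max\{0,-\lambda_{\min}(C(\bar x))\}$. Theorem 4.7 and (3) give $f(\bar x)+\Lambda\nu\le f^*+\varepsilon$. The multiplier gives $f(\bar x)\ge f^*-(\Lambda-1)\nu$. Therefore $\nu\le\varepsilon$. □

For parallel algorithms we use exact real arithmetic. Comparisons and the scalar functions $\exp$, $\ln$ and $\sqrt{\cdot}$ count as elementary operations.

**Corollary 6.2.** *Let each of $X$ and $Y$ be a simplex or a spectraplex, of orders $n$ and $m$. Let $A$ be given explicitly, with $|\langle y,Ax\rangle|\le1$ on $X\times Y$. A pair with duality gap at most $\varepsilon\le1$ in $(\mathcal G)$ can be computed deterministically with depth $\tilde O(\varepsilon^{-2/3})$ and work polynomial in $m$, $n$ and $1/\varepsilon$.*

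*Proof.* Run the method with accuracy $\varepsilon/2$. It suffices to carry out each of its operations in polylogarithmic depth.

Adding a multiple of the identity (or of $\mathbf 1$) to a block of $\theta$ changes none of $z$, $H$, $D$ and $|\cdot|$. We may therefore work with traceless blocks, both for $\theta$ and for residuals. Every point visited in stage $s$ has $|\theta-\theta^s|\le K+1$, so these blocks have polynomially bounded norms.

A Taylor polynomial of polynomial degree then gives $e^\theta$ and its derivative with exponentially small error, in polylogarithmic depth. Since $\operatorname{tr}e^\theta\ge1$, the same is true of $\Phi$, $z$ and $H$. With an even degree, the normalized approximation to $z$ is feasible.

Let $J=kJ_A/8$. This matrix is skew, so in the identity
$$(I+JH)^{-1}=I-JH^{1/2}\big(I+H^{1/2}JH^{1/2}\big)^{-1}H^{1/2}$$
the inner inverse has norm at most one. Thus the Newton matrix has a polynomially bounded inverse, and the exact solution of the approximate system satisfies (6). That solution is computed with polylogarithmic depth and polynomial work by [6]. The remaining errors are covered by (5), the gaps in the tests and the spare $\varepsilon/2$. □

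For matrix games the work can be reduced by randomized preconditioning, an idea used in [12] for the ball-simplex case. Let $\omega\ge2$ be such that $p\times p$ matrices can be multiplied with $O(p^\omega)$ work and polylogarithmic depth.

**Corollary 6.3.** *For $A\in[-1,1]^{m\times n}$ and $\varepsilon\le1$, a pair in $\Delta_n\times\Delta_m$ with duality gap at most $\varepsilon$ can be computed, with high probability, with depth $\tilde O(\varepsilon^{-2/3})$ and work*
$$\tilde O\big((\operatorname{nnz}(A)+m+n)\,\varepsilon^{-2/3}+\varepsilon^{-2(\omega+1)/3}\big).$$

*Proof.* At $z=(x,y)$, the $x$-block of $H$ is $\sum_jx_j(e_j-x)(e_j-x)^T$, and similarly for $y$. By the Woodbury identity and block elimination, (6) reduces to solving, with inverse polynomial relative error, a system with matrix $I+B^TB$. Here

$$B_{ij}=\sqrt{y_ix_j}\,\mu_{ij},\qquad\mu_{ij}=\tfrac k8(e_i-y)^TA(e_j-x),\qquad|\mu_{ij}|\le K .$$

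Sample rows $i_1,\dots,i_p$ from $y$ and columns $j_1,\dots,j_p$ from $x$, independently. Put
$$B_1=\big(\sqrt{x_j/p}\;\mu_{i_aj}\big)_{a,j},\qquad B_2=\big(\mu_{i_aj_b}/p\big)_{a,b}.$$

The matrix $I+B_1^TB_1$ is an average of $p$ independent positive definite matrices of norm at most $1+K^2$. Their mean is $I+B^TB\succeq I$. By the matrix Chernoff bound [23, Theorem 1.1], such an average of order $n$ is within a factor $2$ of its mean in the semidefinite order, except with probability $2n\exp(-cp/(1+K^2))$. The constant $c>0$ is absolute.

Given the rows, the same argument compares $I+B_2B_2^T$ with $I+B_1B_1^T$. Thus $p=\tilde O(K^2)$ makes both comparisons hold at every Newton step with high probability.

All these matrices have condition number at most $1+K^2$. Invert $I+B_2B_2^T$ to inverse polynomial accuracy by the Newton–Schulz iteration, at cost $\tilde O(p^\omega)$. A logarithmic number of preconditioned Richardson steps then applies $(I+B_1B_1^T)^{-1}$ to inverse polynomial accuracy. This also applies
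$$(I+B_1^TB_1)^{-1}=I-B_1^T(I+B_1B_1^T)^{-1}B_1 ,$$
which preconditions a second Richardson iteration for $I+B^TB$.

A product with $B$, $B_1$ or their transposes takes $\tilde O(\operatorname{nnz}(A)+m+n+p)$ work and polylogarithmic depth. Multiplying by the $\tilde O(K^2)$ Newton steps proves the claim. □

Our last bound involves no constants that depend on the data. It is the matrix analogue of the $m^{1/3}$ bounds for $\ell_\infty$-regression (see [3, 5]). For fixed $\varepsilon$ it improves on the $\sqrt m$ steps of interior point methods.

**Corollary 6.4.** *Let $V$ be a subspace of the symmetric $m\times m$ matrices, let $A_0$ be symmetric, and let $0<\varepsilon\le1$. The spectral norm problem $v^*=\min_{X\in V}\|A_0-X\|$ can be solved within a factor $1+\varepsilon$ by one least-squares projection and $\tilde O(m^{1/3}\varepsilon^{-2/3})$ Newton steps.*

*Proof.* After the projection we may assume $A_0\perp V$ and $A_0\ne0$. Then $\|A_0\|_F/\sqrt m\le v^*\le\|A_0\|_F$. Hence one of $O(\ln(2m))$ guesses $\nu$ satisfies $v^*\le\nu\le2v^*$.

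For this guess, a minimizer $X^*$ satisfies $\|A_0\|_F^2+\|X^*\|_F^2\le m\nu^2$. Consider the payoff $\langle Y,A_0-X\rangle$, with $X$ in the Frobenius ball of radius $\sqrt m\,\nu$ in $V$ and $Y$ in the unit trace-norm ball. The latter is the image of $\mathcal S_{2m}$ under $Y\mapsto Y_{11}-Y_{22}$.

The payoff is bounded by $2\sqrt m\,\nu$, so **B** holds with $L=16\sqrt m\,\nu$. Apply Theorem 4.7 with accuracy $\varepsilon\nu/2$ for each guess with $\nu\ge\|A_0\|_F/\sqrt m$, and keep the best result. □

## 7. Concluding remarks

Newton's method applied to the primal-dual system (4) has the global rate $\tilde O(N^{-3/2})$ in the number $N$ of linear systems. Under assumptions **A** and **B**, this holds on every set with a potential of logarithmic parameter. No deterministic choice of transformation or scaling improves the exponent in the model of Section 5.

The guarantee concerns a weighted average of the iterates, and the method takes $L$ and $\varepsilon$ as input. The numerical constants were chosen for the proofs and not for practical use.

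The lower bound does not cover randomized methods, and it is not a lower bound on parallel depth. It remains open whether randomization, or access to the whole inverse of the Newton matrix, permits an exponent below $2/3$ with polylogarithmic dependence on the dimension.
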